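\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{bigthm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\vert #1 \vert}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Sparsity Gap Is Stable: \\ Uncertainty Principles for Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropp showed that a generic combination of $s$ atoms from a dictionary with coherence $\mu$ has no exact representation over a disjoint set of atoms unless the two sets together contain about $\mu^{-1}\sqrt{s}$ atoms. This paper asks whether such a signal can be \emph{approximated} more cheaply. For random coefficients on an arbitrary support, the answer is no, apart from one logarithmic factor that cannot be removed. Below the threshold, every disjoint set of atoms misses almost all of the energy, however ill conditioned that set may be. For Gaussian coefficients, the best way to do without a given number of the original atoms is essentially to delete the smallest coefficients. Both facts derive from a deterministic substitute for the restricted isometry property that holds in every incoherent dictionary.
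\end{abstract}

\section{Introduction}

Our aim is to decide whether the sparsity gap survives when exact representation is replaced by approximation. We first recall the exact theory and the known stability results, and then we state the new theorems.

\subsection{Sparse Approximation in Dictionaries}

A \emph{dictionary} is a complex $m \times N$ matrix $\Phi$ whose columns $\varphi_1, \dots, \varphi_N$, the \emph{atoms}, have unit norm. Its \emph{coherence} is
$$
\mu = \max_{i \neq j} \abs{\varphi_i^* \varphi_j}.
$$
Thus $\Phi^*\Phi = I + H$, where no entry of $H$ exceeds $\mu$ in modulus. We assume that $N \geq 3$ and $\mu > 0$.

For a set $T$ of atoms, $\Phi_T$ is the corresponding column submatrix, and $P_T$ is the orthogonal projector onto $\range(\Phi_T)$. The best approximation of a signal $u$ over $T$ is $P_T u$. Unadorned norms are Euclidean or spectral, and $\norm{y}_0$ is the number of nonzero entries of $y$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

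\subsection{The Gap for Exact Representations}

Donoho and Elad~\cite{DE} proved that two different representations of one signal involve more than $\mu^{-1}$ atoms in total. Dirac combs~\cite{DS} show that this order is correct. Tropp found that a little randomness in the coefficients changes the picture.

\begin{prop}[{\cite[Thm.~1]{Tro}}] \label{prop:tropp}
Let $u = \Phi_S x$, where the atoms in $S$ are linearly independent and $x$ has a density on $\C^S$. Almost surely, each set $T$ disjoint from $S$ with $P_T u = u$ satisfies
$$
\abs{S} + \abs{T} > \mu^{-1} \sqrt{\abs{S}}.
$$
\end{prop}

The proof rests on the fact that finitely many proper subspaces form a null set. It gives no information about the \emph{distance} from $u$ to these subspaces, and there are so many of them that they might come close to every signal. In that case, slight noise would erase the gap. The proposition is also silent about discrete coefficients, such as random signs. We are led to ask how much of the energy of $u$ can be captured by $t$ atoms outside $S$.

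\subsection{Stability of Sparse Representations}

For sets of fewer than $c\mu^{-1}$ atoms, stability is well understood because every such set is well conditioned~\cite{DET}. Abo Khamis et al.~\cite{AGNR}, who discuss Proposition~\ref{prop:tropp}, bound the number of nearly disjoint approximations of a signal in the same regime. The restricted isometry property~\cite{CT} would go further, but it does not follow from incoherence, as the combs demonstrate.

At higher sparsity levels, there are average-case guarantees for thresholding~\cite{SV}, for the lasso~\cite{CP}, and, recently, for basis pursuit with randomly subsampled unitary matrices~\cite{CZ}. These results describe the output of one algorithm. They do not exclude a competing approximation with enormous coefficients on a nearly dependent set of atoms.

A direct union bound fails as well. A signal with $s$ random signs has energy about $s$, while the choice of $t$ atoms costs about $t \log(N/t)$. The resulting estimate is vacuous for $t \geq s$, which is the range where a gap would appear.

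\subsection{The Stable Sparsity Gap}

Call a random vector $x \in \C^S$ \emph{subgaussian} if
\begin{equation} \label{eqn:subg}
\mathbb{P}\{ \abs{b^* x} > \lambda \norm{b} \} \leq 4 e^{-\lambda^2/4}
\quad\text{for all $b \in \C^S$, $\lambda > 0$.}
\end{equation}
Examples include the standard complex Gaussian vector and any vector with independent, centered entries of modulus at most one. Our first theorem, proved in Section~\ref{sec:disjoint}, answers the question.

\begin{bigthm}[Stable Gap for Disjoint Sets] \label{thm:disjoint}
Let $S$ be any set of atoms, and let $u = \Phi_S x$ with $x$ subgaussian. With probability at least $1 - N^{-1}$, every set $T$ disjoint from $S$ satisfies
\begin{equation} \label{eqn:energy}
\norm{P_T u} \leq C \mu \, (\abs{S} + \abs{T}) \log N.
\end{equation}
On the same event, if such a set has $\norm{P_T u}^2 \geq \alpha \norm{u}^2$ for some $\alpha \in (0,1]$, then
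\begin{equation} \label{eqn:gap}
\abs{S} + \abs{T} \geq \frac{c \sqrt{\alpha}}{\log N} \cdot \mu^{-1} \norm{x}.
\end{equation}
\end{bigthm}

For random signs, $\norm{x} = \sqrt{\abs{S}}$. So, up to a logarithm, the bound of Proposition~\ref{prop:tropp} already applies to sets that capture one percent of the energy. There is no hypothesis on the redundancy of $\Phi$ or on the conditioning of $S$ or $T$. Section~\ref{sec:sharp} shows that the dependence on $\mu$, $\abs{S}$, and $\abs{T}$ is correct and that $\log N$ cannot be replaced by any smaller order of growth.

Next, we let $T$ overlap $S$. Write
$$
F_a(x) = \min\nolimits_{\abs{A} = a} \norm{x_A}
$$
for the norm of the $a$ smallest entries of $x$. In an orthonormal basis, $F_a(x)$ is the least error we can achieve after giving up $a$ atoms of $S$. The second theorem, proved in Section~\ref{sec:overlap}, states that a redundant incoherent dictionary offers almost nothing better.

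\begin{bigthm}[Stable Gap for Overlapping Sets] \label{thm:overlap}
Let $S$ be any set of atoms, let $u = \Phi_S x$ with $x$ standard complex Gaussian, and fix $\varepsilon \in (0,1]$. With probability at least $1 - N^{-1}$, every set $T$ satisfies
$$
\norm{u - P_T u} \geq (1 - \varepsilon) F_a(x) - C \varepsilon^{-1} (1 + \mu r) \log N,
$$
where $a = \abs{S \setminus T}$ and $r = \abs{S \cup T}$.
\end{bigthm}

The leading term is attained in every dictionary. Indeed, if we delete the $a$ smallest coefficients and average over the phases of $x$, the squared error is exactly $F_a(x)^2$.

Both theorems come from a deterministic description of the sparse vectors that $\Phi$ shrinks. Its sharpest form follows; the proof occupies Sections~\ref{sec:tools} and~\ref{sec:seek}.

\begin{bigthm}[Restricted Isometry up to Subspaces] \label{thm:structure}
Fix $1 \leq r \leq N$ and $\varepsilon \in (0,1]$, and set $h = \max\{1, \mu^2 r^2\}$. There is a family $\mathcal{L}$ of at most $\exp(C \varepsilon^{-2} h \log^2 N)$ subspaces of $\C^N$, each of dimension at most $Ch$, such that
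$$
\min_{L \in \mathcal{L}} \dist(y, L) \leq (1 + \varepsilon) \norm{\Phi y}
\quad\text{whenever $\norm{y}_0 \leq r$.}
$$
\end{bigthm}

The lower restricted isometry inequality is the same assertion with $\mathcal{L}$ reduced to the zero subspace. The point is that $h \log^2 N$ is far smaller than $r$ until $r$ approaches $\mu^{-2}/\log^2 N$.

The closest precedent for Theorem~\ref{thm:structure} is due to Haviv and Regev~\cite{HR}, who count Fourier-sparse Boolean functions by sampling and obtain an exponent of the same shape. Their argument relies on discrete values, whereas the entries of $y$ may occupy arbitrarily many scales. We combine Maurey's sampling method~\cite{Car}, the perceptron argument~\cite{Nov}, and the determinant bound for online ridge leverage scores~\cite{CMP} in an encoding scheme in the style of Kleitman and Winston~\cite{KW}. Standard probabilistic tools can be found in~\cite{Ver}.

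\section{Analytic Covering Estimates} \label{sec:tools}

In this section and the next, $r \leq N$ is fixed. We use $\mu$ only as an upper bound on the coherence and $N$ only as an upper bound on the number of atoms. After replacing $\mu$ with $\max\{\mu, 1/r\}$, we may assume that $h = \mu^2 r^2 \geq 1$.

\subsection{Exceptional Eigenvalues}

We start with a spectral version of the rank estimate in~\cite{Tro}.

\begin{lemma} \label{lem:eig}
For each set $R$, at most $4\mu^2 \abs{R}^2$ eigenvalues of $\Phi_R^*\Phi_R$ lie below $1/2$. The eigenvalues above $2$ sum to at most $2\mu^2\abs{R}^2$.
\end{lemma}

\begin{IEEEproof}
The eigenvalues satisfy $\sum (\lambda - 1)^2 = \norm{\Phi_R^*\Phi_R - I}_{\mathrm{F}}^2 \leq \mu^2 \abs{R}^2$. We have $(\lambda-1)^2 > 1/4$ when $\lambda < 1/2$, and $\lambda \leq 2(\lambda-1)^2$ when $\lambda > 2$.
\end{IEEEproof}

\subsection{Partitions via Sampling}

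For a set $U$ of atoms, let $H_U = \Phi_U^*\Phi_U - I$. We regard vectors in $\C^U$ as vectors in $\C^N$ that vanish off $U$. A $U \times U$ matrix $E$ is \emph{$\gamma$-factorable} if $E_{ij} = f_i^* g_j$ for vectors with $\norm{f_i} \leq 1$ and $\norm{g_j} \leq \gamma$.

\begin{lemma} \label{lem:cells}
Let $E$ be $\gamma$-factorable, and let $q, \delta > 0$. The ball $\{z \in \C^U : \norm{z}_1 \leq q\}$ has a partition into at most
$$
\exp\bigl( C \, [\, 1 + \gamma q/\delta + (\mu q/\delta)^2 \log N \,] \log N \bigr)
$$
cells such that any $z, z'$ in one cell satisfy
$$
\norm{H_U(z - z')}_\infty \leq \delta
\quad\text{and}\quad
\norm{E(z - z')}_\infty \leq \delta.
$$
\end{lemma}

\begin{IEEEproof}
By scaling, take $q = 1$. Put $\beta = \delta/3$ and $\Omega = \{\pm 1, \pm \mathrm{i}\}$. Let $n$ be the least integer exceeding $3\gamma/\beta + 8 (\mu/\beta)^2 \log(8N)$.

The real and imaginary parts of $z$ have total $\ell_1$ norm at most $2$. Hence $z = \E X$ for a random vector $X$ that equals either zero or $2\omega$ times a standard basis vector, with $\omega \in \Omega$. Let $\tilde z$ be the mean of $n$ independent copies of $X$, and put $w = \sum_j (z - \tilde z)_j \, g_j$. Then $\E \norm{w}^2 \leq 4\gamma^2/n$. By Hoeffding's inequality, the probability that the real or imaginary part of some entry of $H_U(z - \tilde z)$ exceeds $\beta$ in modulus is at most $4N e^{-n\beta^2/(8\mu^2)} < 1/2$. In view of Markov's inequality, some outcome satisfies
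$$
\norm{H_U(z - \tilde z)}_\infty \leq \sqrt{2} \beta
\quad\text{and}\quad
\norm{w}^2 \leq 8\gamma^2/n.
$$

Now start from $\tilde w = 0$. As long as there are $i \in U$ and $\omega \in \Omega$ with $\operatorname{Re}\, (\omega f_i)^*(w - \tilde w) > \beta$, add $\beta \omega f_i$ to $\tilde w$. Each step lowers $\norm{w - \tilde w}^2$ by more than $\beta^2$, so there are at most $8\gamma^2/(n\beta^2) \leq n$ steps. At the end, for each $i$,
$$
\abs{ (E(z - \tilde z))_i - f_i^* \tilde w } = \abs{f_i^*(w - \tilde w)} \leq \sqrt{2}\beta.
$$
Assign one such pair $(\tilde z, \tilde w)$ to each $z$, and group the vectors by their pairs. There are at most $(4N+1)^{2n}$ groups, and $2\sqrt{2}\beta \leq \delta$.
\end{IEEEproof}

\subsection{Regularized Leverage}

Suppose that we know a set $D$ on which a sparse vector vanishes, and that we want to disregard its entries on another set $Z$. Projecting away from $\range(\Phi_Z)$ can destroy the incoherence of the remaining atoms. The following quantity measures the damage. Set
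$$
K = 1200 \quad\text{and}\quad \eta = 8K\mu^2 r,
$$
and note that $\eta \geq \mu \geq 1/N$. Define
$$
\tau_i(Z, D) = \sup_{0 \neq w \in \range(\Phi_Z)}
\frac{\abs{\varphi_i^* w}^2}{\eta \norm{w}^2 + \norm{\Phi_D^* w}^2},
$$
with $\tau_i(\emptyset, D) = 0$. This quantity increases with $Z$. The Cauchy--Schwarz inequality gives the formula
\begin{equation} \label{eqn:tau}
\tau_i(Z, D) = (P_Z\varphi_i)^* M (P_Z \varphi_i),
\end{equation}
where $M = (\eta I + AA^*)^{-1}$ and $A = P_Z \Phi_D$. A pair $(Z, D)$ of disjoint sets is \emph{saturated} if $\tau_i(Z,D) \leq 1$ for each $i$ in the complement $U$ of $Z \cup D$.

\begin{lemma} \label{lem:sat}
For each saturated pair $(Z,D)$, there is a $\gamma$-factorable $U \times U$ matrix $E$, with $\gamma = \eta + \mu\sqrt{\abs{D}}$, that has the following property. If $e \in \C^U$ and $v \in \C^m$ satisfy $\Phi e - v \in \range(\Phi_Z)$, then both $\norm{e}^2$ and $\norm{\Phi e}^2$ are at most
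$$
\norm{e}_1 \bigl( 2\norm{Ee}_\infty + \norm{H_U e}_\infty \bigr) + b(v)^2,
$$
where $b(v) = 2\norm{v} + \eta^{-1/2} \norm{\Phi_D^* v}$.
\end{lemma}

\begin{IEEEproof}
Abbreviate $P = P_Z$. Set $E_{ij} = f_i^* g_j$, where
$$
f_i = M^{1/2} P \varphi_i
\quad\text{and}\quad
g_j = \eta f_j + M^{1/2} A \Phi_D^* \varphi_j.
$$
Saturation means that $\norm{f_i} \leq 1$. Since $\norm{M^{1/2}A} \leq 1$ and $j \notin D$, we also have $\norm{g_j} \leq \gamma$.

Write $p = \Phi e$ and $w = p - v$. Since $w = Pw$,
\begin{align*}
\norm{p}^2 - p^* v
&= (Pp)^* M (\eta I + AA^*) w \\
&= (Pp)^* M \bigl[ \eta P(p - v) + A \Phi_D^* (p - v) \bigr] \\
&= e^* E e - (Pp)^* \bigl[ \eta M P v + M A \Phi_D^* v \bigr].
\end{align*}
We have $\norm{\eta M} \leq 1$ and $\norm{MA} \leq \eta^{-1/2}$. Therefore $\norm{p}^2 \leq \abs{e^*Ee} + \norm{p} \, b(v)$, which implies $\norm{p}^2 \leq 2\abs{e^*Ee} + b(v)^2$. To finish, use $\norm{e}^2 = \norm{p}^2 - e^* H_U e$ and H\"older's inequality.
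\end{IEEEproof}

We will reach saturation by testing the offending atoms one at a time. The next lemma shows that few of them can lie outside a fixed sparse set.

\begin{lemma} \label{lem:reject}
Let $\abs{R} \leq Kr$, and let $i_1, \dots, i_n$ be distinct atoms outside $R$. Suppose that, for each $j$, some $Z_j \subset R$ has $\tau_{i_j}(Z_j, \{i_1, \dots, i_{j-1}\}) > 1$. Then $n \leq C h \log N$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eqn:tau}, adding $i$ to a set $D$ multiplies $\det(I + \eta^{-1} P_R \Phi_D \Phi_D^* P_R)$ by $1 + \tau_i(R, D)$. Since $\tau_i$ increases with its first argument, the set $D = \{i_1, \dots, i_n\}$ satisfies
$$
2^n \leq \det(I + \eta^{-1} \Phi_D^* P_R \Phi_D).
$$
Split $P_R = \Pi_1 + \Pi_0$, where $\Pi_1$ is the spectral projector of $\Phi_R\Phi_R^*$ for the eigenvalues that are at least $1/2$. For $i \notin R$,
$$
\norm{\Pi_1 \varphi_i}^2 \leq 2\norm{\Phi_R^*\varphi_i}^2 \leq 2K\mu^2 r = \eta/4.
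$$
Thus $X_1 = \eta^{-1}\Phi_D^*\Pi_1\Phi_D$ has trace at most $n/4$. The matrix $X_0 = \eta^{-1}\Phi_D^*\Pi_0\Phi_D$ has norm at most $N^2$, and Lemma~\ref{lem:eig} bounds its rank by $4K^2 h$. Both matrices are positive semidefinite, so
$$
2^n \leq \det(I + X_1) \det(I + X_0) \leq e^{n/4} (1 + N^2)^{4K^2h}.
$$
The claim follows because $\log 2 > 1/4$.
\end{IEEEproof}

\section{Hide and Seek} \label{sec:seek}

Consider the set
$$
Y = \{ y \in \C^N : \norm{y}_0 \leq r \text{ and } \norm{\Phi y} \leq 1 \}.
$$
Its members can have arbitrarily large entries. We locate these entries one scale at a time, from large to small, with the help of a short list of hints. The outcome is the following decomposition.

\begin{prop} \label{prop:core}
There is a family of at most $\exp(Ch\log^2 N)$ pairs $(y', L)$, where $y' \in Y$ and $L$ is a subspace of dimension at most $Ch$, with this property. Each $y \in Y$ can be written, for some pair in the family, as
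$$
y = y' + \ell + e, \qquad \ell \in L, \quad \norm{e}_1 \leq C\sqrt{r}, \quad \norm{\Phi e} \leq C.
$$
\end{prop}

\subsection{The Search Procedure}

Set $\delta = 1/500$ and $\theta_k = 2^k/\sqrt{r}$. Let $k_\star$ be the least nonnegative integer with
\begin{equation} \label{eqn:kstar}
\theta_{k_\star} \geq 2N\delta^{-1} (\eta + \sqrt{N})^{1/2}.
\end{equation}
Then $k_\star \leq C \log N$. For each saturated pair and each $q$, fix the matrix $E$ from Lemma~\ref{lem:sat} and a partition from Lemma~\ref{lem:cells}.

Given $y \in Y$, let $k_0$ be the least integer above $k_\star$ with $\theta_{k_0} \geq \norm{y}_\infty$. Begin with $Z = D = \emptyset$, and perform the following stage for $k = k_0, k_0 - 1, \dots, 0$. The sequence of records made along the way is the \emph{transcript}.

\begin{enumerate}
\item While $(Z,D)$ is not saturated, take the least $i \notin Z \cup D$ with $\tau_i(Z,D) > 1$. If $y_i \neq 0$, add $i$ to $Z$ and record nothing. If $y_i = 0$, \emph{reject} $i$: add it to $D$, and record $i$ together with the square containing $\varphi_i^*\Phi y$ in a fixed grid of mesh $1/(2N)$.

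\item With $U$ and $\gamma$ as in Lemma~\ref{lem:sat}, put $z = y_U/\theta_k$ and $Q_k = \norm{z}_1$. If $k > k_\star$ and $Q_k \leq \delta/\gamma$, the stage is \emph{idle} and ends here.

\item Otherwise the stage is \emph{active}. Let $q_k$ be the least number of the form $2^j$, $j \in \mathbb{Z}$, with $q_k \geq Q_k + \theta_k^{-2}$. Record $\min\{k, k_\star + 1\}$, the number $q_k$, and the cell containing $z$ in the partition of the $\ell_1$ ball of radius $q_k$. If $k = 0$, stop.

\item Among all members of $Y$ that produce the current transcript at some point, one is fixed as a representative. Let $\hat z$ be its vector $z$ at that point. Add $\{ i \in U : \abs{\hat z_i} > 1/4 \}$ to $Z$.
\end{enumerate}

The representatives are chosen by induction on the number of active stages in the transcript. The same induction shows that the transcript determines $(Z,D)$ at each active stage. Indeed, idle stages do not alter a saturated pair, and Step~1 can be replayed from the list of rejected atoms. Note that $y$ always vanishes on $D$, but Step~4 may add atoms outside $\supp(y)$ to $Z$.

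\subsection{Accuracy of the Search}

\begin{lemma} \label{lem:close}
Suppose that stage $k$ is active for $y$, and that $y' \in Y$ produces the same transcript at its stage $k'$, with vector $z'$. Then both $\norm{z - z'}^2$ and $\norm{\Phi(z - z')}^2$ are at most
$$
\Delta_k := Q_k/32 + 26\,\theta_k^{-2}.
$$
If stage $k$ is idle and $\norm{z}_\infty > 1/2$, then $\norm{z}^2 \leq \Delta_k$.
\end{lemma}

\begin{IEEEproof}
For an active stage, apply Lemma~\ref{lem:sat} with $e = z - z'$ and $v = \Phi y/\theta_k - \Phi y'/\theta_{k'}$. The vectors $z$ and $z'$ share a cell, so the two squared norms are at most
$$
6\delta q_k + b(v)^2 \leq 12\delta (Q_k + \theta_k^{-2}) + b(v)^2.
$$
Since $\eta \geq 1/N$, we have $b(v) \leq 2\norm{v} + N \max_{i \in D} \abs{\varphi_i^* v}$.

If $k \leq k_\star$, then $k' = k$, and the rejection records give $\abs{\varphi_i^* v} \leq 1/(N\theta_k)$ for $i \in D$. Hence $b(v) \leq 5/\theta_k$.

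If $k > k_\star$, then $k' > k_\star$, so $\norm{v} \leq 1/\theta_{k_\star}$. Now~\eqref{eqn:kstar} yields
\begin{equation} \label{eqn:bsmall}
b(v)^2 \leq \frac{4N^2}{\theta_{k_\star}^2} \leq \frac{\delta^2}{\eta + \sqrt{N}} \leq \frac{\delta^2}{\max\{1, \gamma\}}.
\end{equation}
This is at most $\delta Q_k$ because the stage is active. In either case, the total is at most $13\delta Q_k + 26\theta_k^{-2} \leq \Delta_k$.

For an idle stage, take $e = z$ and $v = \Phi y/\theta_k$. The bound~\eqref{eqn:bsmall} still holds. The entries of $E$ and $H_U$ are at most $\gamma$ in modulus, so $\norm{z}^2 \leq 3\gamma Q_k^2 + \delta^2 \leq 3\delta Q_k + \delta^2$. Since $Q_k > 1/2$, this is at most $4\delta Q_k \leq \Delta_k$.
\end{IEEEproof}

The errors made at different scales are summable, no matter how many scales there are.

\begin{lemma} \label{lem:budget}
We have $\sum_k Q_k \leq Kr$, and $\abs{Z \cup \supp(y)} \leq Kr$ throughout the procedure.
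\end{lemma}

\begin{IEEEproof}
Consider a stage $k \geq 1$, and set $\hat z = 0$ if it is idle. Say that $i \in U$ is \emph{missed} if $\abs{z_i} > 1/2$ and $\abs{\hat z_i} \leq 1/4$. In that case $\abs{z_i} \leq 8\abs{z_i - \hat z_i}^2$. By Lemma~\ref{lem:close}, the missed entries of $z$ have $\ell_1$ norm at most $8\Delta_k$.

Define $B_k = \theta_k^{-1} \sum \{ \abs{y_i} : \abs{y_i} \leq \theta_k \}$. An index that is still in $U$ at stage $k-1$ either was missed at stage $k$ or has $\abs{y_i} \leq \theta_{k-1}$. Therefore
$$
Q_{k-1} \leq 16\Delta_k + B_{k-1}
\quad\text{and}\quad Q_{k_0} \leq B_{k_0}.
$$
Each nonzero entry of $y$ contributes at most $2$ to $\sum_k B_k$. Moreover, $\sum_k \theta_k^{-2} \leq 4r/3$, so
$$
16\sum\nolimits_k \Delta_k \leq \tfrac12 \sum\nolimits_k Q_k + 555\,r.
$$
Summing the recursion gives $\sum_k Q_k \leq 1114\,r$, and then $16\sum_k\Delta_k \leq 1112\,r$.

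An atom outside $\supp(y)$ can enter $Z$ only in Step~4, where it contributes more than $1/16$ to $\norm{z - \hat z}^2$. There are at most $16\sum_k \Delta_k$ such atoms, so $\abs{Z \cup \supp(y)} \leq 1113\,r$.
\end{IEEEproof}

\subsection{Counting the Transcripts}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:core}]
Let $R$ be the union of $\supp(y)$ and the final set $Z$. Rejected atoms lie outside $R$, so Lemmas~\ref{lem:reject} and~\ref{lem:budget} give $\abs{D} \leq Ch\log N$. Consequently, at every stage,
$$
\gamma \leq \bar\gamma := C\mu^2 r\sqrt{\log N}.
$$
Each rejection takes $C\log N$ bits to record.

An active stage has $k \leq k_\star$ or $Q_k > \delta/\bar\gamma$. The number of active stages is thus at most $k_\star + 1 + \bar\gamma Kr/\delta \leq Ch\log N$. At these stages $N^{-C} \leq q_k \leq Cr$, and $\sum q_k \leq Cr$. By Lemma~\ref{lem:cells}, their records take at most
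$$
C \sum_{k \text{ active}} \bigl[ 1 + \bar\gamma q_k + \mu^2 q_k^2 \log N \bigr] \log N \leq C h \log^2 N
$$
bits. We mark the type of each record with one bit. The length of a cell label is determined by the data that precede it, so the resulting string determines the transcript. Hence there are at most $\exp(Ch\log^2 N)$ complete transcripts.

For each complete transcript, select one vector $y' \in Y$ that produces it. With $Z$ the final set, let $L \subset \C^Z$ be spanned by the eigenvectors of $\Phi_Z^*\Phi_Z$ with eigenvalues below $1/2$. Lemma~\ref{lem:eig} gives $\dim L \leq 4K^2h$.

Let $y$ have the same transcript, and put $d = y - y'$. Since $\theta_0 = r^{-1/2}$, Lemma~\ref{lem:close} at stage $0$ shows that
$$
\norm{d_U}_1 \leq 2q_0\theta_0 \leq C\sqrt{r}
\quad\text{and}\quad
\norm{\Phi d_U}^2 \leq \theta_0^2 \Delta_0 \leq C.
$$
We have $d_D = 0$ and $\norm{\Phi d} \leq 2$, so $\norm{\Phi d_Z} \leq C$. Split $d_Z = \ell + g$ with $\ell \in L$ and $g \perp L$. The vectors $\Phi\ell$ and $\Phi g$ are orthogonal, whence
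$$
\norm{g} \leq \sqrt{2}\,\norm{\Phi g} \leq C
\quad\text{and}\quad
\norm{g}_1 \leq \sqrt{Kr}\,\norm{g} \leq C\sqrt{r}.
$$
Take $e = g + d_U$.
\end{IEEEproof}

\subsection{The Sharp Constant}

One more round of hints makes $\Phi$ nearly isometric on each class of remainders $e$. We then borrow the barycenter argument from the usual proof of Kirszbraun's extension theorem.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:structure}]
Fix a decomposition from Proposition~\ref{prop:core} for each $y \in Y$, and note that $\norm{\Phi\ell} \leq C$. Classify the vectors $y$ by three pieces of data:
\begin{itemize}
\item the pair $(y', L)$;
\item the cell of $e$ in Lemma~\ref{lem:cells}, applied to all the atoms with $E = 0$, radius $q = C\sqrt{r}$, and tolerance $\varepsilon/(2q)$;
\item the piece containing $\Phi\ell$, when the ball of radius $C$ in $\Phi L$ is cut into at most $(C/\varepsilon)^{2\dim L}$ pieces of diameter at most $\varepsilon/10$.
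\end{itemize}
There are at most $\exp(C\varepsilon^{-2}h\log^2 N)$ classes. If $y_1, y_2$ belong to one class and $v_j = \Phi y_j$, then
\begin{align*}
\norm{e_1 - e_2}^2
&= \norm{\Phi(e_1 - e_2)}^2 - (e_1 - e_2)^* H (e_1 - e_2) \\
&\leq (\norm{v_1 - v_2} + \varepsilon/10)^2 + \varepsilon \\
&\leq \norm{v_1 - v_2}^2 + 2\varepsilon.
\end{align*}
This inequality and the bound $\norm{v} \leq 1$ persist on the closure of the set of pairs $(e, v)$ in the class, which is compact.

Let $e_0$ and $\varrho$ be the center and radius of the smallest ball containing all these vectors $e$. The center is a convex combination $\sum p_j e_j$ of such vectors at distance $\varrho$ from $e_0$. Thus
\begin{align*}
\varrho^2 &= \tfrac12 \sum\nolimits_{i,j} p_i p_j \norm{e_i - e_j}^2 \\
&\leq \tfrac12 \sum\nolimits_{i,j} p_i p_j \norm{v_i - v_j}^2 + \varepsilon \leq 1 + \varepsilon.
\end{align*}
So the whole class lies within distance $1 + \varepsilon$ of the subspace $L + \C(y' + e_0)$. Let $\mathcal{L}$ consist of these subspaces. For any $r$-sparse $y$, apply the conclusion to $y/\lambda$, and let $\lambda$ decrease to $\norm{\Phi y}$.
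\end{IEEEproof}

\section{Stable Gap for Disjoint Sets} \label{sec:disjoint}

We can now replace the union bound over sets $T$ with a much shorter one. From here on, $\mu$ is again the coherence.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:disjoint}]
Write $s = \abs{S}$. Apply~\eqref{eqn:subg} to an orthonormal eigenbasis $\{b_i\}$ of $\Phi_S^*\Phi_S$ and to the vectors $\Phi_S^*\varphi_j$ with $j \notin S$. With probability at least $1 - 1/(2N)$,
\begin{equation} \label{eqn:event}
\begin{aligned}
\max\nolimits_i \abs{b_i^* x} &\leq C\sqrt{\log N}, \\
\max\nolimits_{j \notin S} \abs{\varphi_j^* u} &\leq C\mu\sqrt{s\log N}.
\end{aligned}
\end{equation}
Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $\Phi_S^*\Phi_S$ for the eigenvalues above $2$ and below $1/2$. Lemma~\ref{lem:eig} and~\eqref{eqn:event} imply
\begin{equation} \label{eqn:extreme}
\norm{\Phi_S \Pi_+ x} + \norm{\Pi_- x} \leq C\mu s\sqrt{\log N}.
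\end{equation}

Fix $r$ with $s < r \leq N$. Let $T$ be disjoint from $S$ with $s + \abs{T} = r$, and let $v = \Phi y$ be a unit vector with $\supp(y) \subset T$. To prove~\eqref{eqn:energy}, we must bound $\abs{v^*u}$.

If $\mu r \leq 1/2$, Gershgorin's theorem gives $\norm{y} \leq \sqrt{2}$. Then $\norm{y}_1 \leq \sqrt{2r}$, and~\eqref{eqn:event} yields $\abs{v^*u} \leq C\mu r\sqrt{\log N}$.

Assume that $\mu r > 1/2$, so $h \leq 4\mu^2r^2$. Apply Proposition~\ref{prop:core} to the atoms outside $S$. We obtain
$$
v = w + \Phi e, \qquad \norm{w} \leq C, \quad \norm{e}_1 \leq C\sqrt{r},
$$
where $e$ vanishes on $S$, and $w$ lies in one of at most $\exp(Ch\log^2 N)$ deterministic subspaces of dimension at most $Ch$. By~\eqref{eqn:event}, $\abs{(\Phi e)^*u} \leq C\mu r\sqrt{\log N}$.

Choose a $(1/2)$-net in the unit sphere of each of these subspaces, so that the union $\mathcal{W}$ of the nets has at most $\exp(Ch\log^2N)$ points. Then
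$$
\abs{w^*u} \leq C\norm{\Phi_S\Pi_+x} + C\max_{w' \in \mathcal{W}} \abs{(w')^*\Phi_S(I - \Pi_+)x}.
$$
Since $\norm{\Phi_S(I - \Pi_+)} \leq \sqrt{2}$, the tail bound~\eqref{eqn:subg} shows that the maximum is at most $C\sqrt{h}\log N$ with probability at least $1 - 1/(2N^2)$. Combine this estimate with~\eqref{eqn:extreme}, and take a union bound over $r$, to obtain~\eqref{eqn:energy}.

Finally, $\norm{x} \leq \sqrt{2}\,\norm{u} + \norm{\Pi_-x}$. If $\norm{P_Tu}^2 \geq \alpha\norm{u}^2$, then~\eqref{eqn:energy} and~\eqref{eqn:extreme} give $\norm{x} \leq C\alpha^{-1/2}\mu (s + \abs{T})\log N$, which is~\eqref{eqn:gap}.
\end{IEEEproof}

\section{Stable Gap for Overlapping Sets} \label{sec:overlap}

The set $S \setminus T$ may be chosen after seeing $x$, and there are too many possibilities for a union bound. We absorb this choice into the function $F_a$. The key fact is that translating a Gaussian vector does not help to make its entries small.

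\begin{IEEEproof}[Proof of Theorem~\ref{thm:overlap}]
Fix $a$ and $r$, and let $\mathcal{L}$ be the family from Theorem~\ref{thm:structure}. For each $T$ with these parameters, $u - P_Tu = \Phi y$ for a vector $y$ that is supported on $S \cup T$ and agrees with $x$ on $S \setminus T$. Hence some $\ell$ in some $L \in \mathcal{L}$ satisfies
\begin{equation} \label{eqn:shift}
F_a(x - \ell_S) \leq \norm{y - \ell} \leq (1 + \varepsilon)\norm{u - P_Tu}.
\end{equation}

Next, we discretize $\ell_S$. With probability at least $1 - N^{-3}$, we have $\norm{x}_\infty \leq N$. On this event, clipping the real and imaginary parts of $\ell_S$ to $[-N, N]$ does not increase any $\abs{x_i - \ell_i}$. Round the clipped values down to multiples of $1/N$, and call the result $\tilde\ell$. The function $F_a$ is $1$-Lipschitz and increases with the modulus of each entry, so
$$
F_a(x - \tilde\ell) \leq F_a(x - \ell_S) + 1.
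$$
The vector $\tilde\ell$ is determined by the signs of at most $6N^3$ real affine functions of $\ell \in L$. On a real space of dimension $d$, any $n$ affine functions have at most $(2n+1)^d$ sign patterns. So $\tilde\ell$ ranges over a deterministic set of at most $\abs{\mathcal{L}} N^{Ch} \leq \exp(C\varepsilon^{-2}h\log^2N)$ vectors.

For a fixed vector $\tilde\ell$, Anderson's inequality~\cite{And} says that $\abs{x_i - \tilde\ell_i}$ stochastically dominates $\abs{x_i}$. The entries are independent, so $\E F_a(x - \tilde\ell) \geq \E F_a(x)$. A $1$-Lipschitz function of $x$ deviates from its mean by more than $\lambda$ with probability at most $2e^{-\lambda^2}$. Take a union bound over $\tilde\ell$, $a$, and $r$, and recall~\eqref{eqn:shift}. With probability at least $1 - N^{-1}$, every $T$ satisfies
\begin{equation} \label{eqn:mean}
(1 + \varepsilon)\norm{u - P_Tu} \geq \E F_a(x) - C\varepsilon^{-1}\sqrt{h}\log N,
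\end{equation}
and also $F_a(x) \leq \E F_a(x) + C\sqrt{\log N}$ for every $a$. The theorem follows because $\sqrt{h} \leq 1 + \mu r$.
\end{IEEEproof}

As an application, most atoms in a best sparse fit are the true ones, even when an adversary supplies the noise.

\begin{cor}
Let $u = \Phi_Sx$ with $x$ standard complex Gaussian and $\abs{S} = s$. With probability at least $1 - N^{-1}$, the following holds for all $\xi \in \C^m$. If a set $T$ of $s$ atoms approximates $u + \xi$ at least as well as $S$ does, then
$$
\frac{\abs{S \setminus T}}{s} \leq C \, \frac{\norm{\xi} + (1 + \mu s)\log N}{\sqrt{s}}.
$$
\end{cor}

\begin{IEEEproof}
The hypothesis gives $\norm{u - P_Tu} \leq 2\norm{\xi}$. The numbers $\abs{x_i}^2$ are independent standard exponential variables, so the $j$th smallest has mean at least $j/s$. Thus $\E F_a(x)^2 \geq a^2/(2s)$. The Gaussian Poincar\'e inequality bounds the variance of $F_a(x)$ by one, so $\E F_a(x) \geq a/\sqrt{2s} - 1$. Insert this estimate in~\eqref{eqn:mean} with $\varepsilon = 1$ and $r \leq 2s$.
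\end{IEEEproof}

\section{Sharpness of the Gap} \label{sec:sharp}

Our examples use the dictionary $\Phi_0$ of spikes and normalized Walsh functions on $\mathbb{F}_2^{2n}$. It has dimension $m = 4^n$ and coherence $2^{-n}$. For a subspace $V$, the indicator of each coset of $V$ is a combination of the $m/\abs{V}$ Walsh atoms indexed by $V^\perp$. When $\dim V = n$, we obtain a null vector $y_V$ of $\Phi_0$ that equals $1$ on the spikes in $V$, equals $-1$ on the Walsh atoms in $V^\perp$, and vanishes elsewhere.

The first example shows that the factor $\mu(\abs{S} + \abs{T})$ in~\eqref{eqn:energy} is correct from $\abs{T} \asymp \abs{S}$ up to the threshold for exact representation.

\begin{prop} \label{prop:comb}
Let $a \leq m$ be a power of four, and let $a \leq s \leq \sqrt{am}$. There is a set $S$ of $s$ atoms of $\Phi_0$ such that, for each $u = \Phi_Sx$, some $T$ disjoint from $S$ has $\mu(\abs{S} + \abs{T}) \leq 3\sqrt{a}$, while $\norm{P_Tu}$ is at least the norm of the $a$ largest entries of $x$.
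\end{prop}

\begin{IEEEproof}
Take $\abs{V} = \sqrt{m/a}$, and let $S$ consist of spikes in distinct cosets of $V$. Select the $a$ spikes with the largest coefficients. Let $T$ contain the other spikes in their cosets and the Walsh atoms in $V^\perp$. Then $\abs{T} \leq 2\sqrt{am}$, and $\range(\Phi_T)$ contains the selected spikes.
\end{IEEEproof}

For random signs, this gives $\norm{P_Tu} \geq \mu(\abs{S} + \abs{T})/3$. The second example shows that the logarithm is needed as well. As in~\cite{HR}, its source is the abundance of subspaces of $\mathbb{F}_2^{2n}$.

\begin{prop} \label{prop:log}
For $Cn^2 \leq s \leq 2^n$, there is a dictionary with $N = 2 \cdot 4^n + s$ atoms and a set $S$ of $s$ orthonormal atoms with the following property. For standard complex Gaussian $x$ and $u = \Phi_S x$, with probability at least $1 - e^{-cn^2}$, some $T$ disjoint from $S$ satisfies
$$
\mu(\abs{S} + \abs{T}) \leq 6
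\quad\text{and}\quad
\norm{P_Tu} \geq c\log N.
$$
\end{prop}

\begin{IEEEproof}
The number of $n$-dimensional subspaces $V$ lies between $2^{n^2}$ and $2^{2n^2}$. Two of them share at most half of their points, so the unit vectors $y_V/\norm{y_V}$ are at mutual distance at least $1$. Since $s \geq Cn^2$, the Johnson--Lindenstrauss lemma supplies a real $s \times 2m$ matrix $J$ that preserves their norms and distances within ten percent. The unit vectors $w_V = Jy_V/\norm{Jy_V}$ are then at mutual distance at least $0.7$.

Form a dictionary in $\C^m \oplus \C^s$ by normalizing the columns of
$$
\begin{bmatrix} \Phi_0 & 0 \\ \kappa J & I \end{bmatrix},
$$
and let $S$ index the last $s$ columns. For small $\kappa > 0$, the coherence is at most $2^{1-n}$. The set $T = \supp(y_V)$ has $2^{n+1}$ atoms, so $\mu(\abs{S} + \abs{T}) \leq 6$. Its span contains $(0, w_V)$, whence $\norm{P_Tu} \geq \abs{w_V^*x}$. Sudakov's minoration gives $\E\max_V \abs{w_V^*x} \geq cn$, and Gaussian concentration completes the proof.
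\end{IEEEproof}

When $s \asymp n^2$, this set $T$ captures a constant fraction of the energy with $\abs{S} + \abs{T} \leq C\mu^{-1}\sqrt{s}/\log N$. Thus~\eqref{eqn:gap} is attained, and approximation can be cheaper than Proposition~\ref{prop:tropp} allows for exact representation by a factor of order $\log N$. The example has $\mu(\abs{S} + \abs{T})$ bounded. We do not know whether the full logarithm is needed when this quantity is large.

Finally, Theorem~\ref{thm:overlap} does not extend to random signs. In $\Phi_0$, let $S$ be the set of spikes in an $n$-dimensional subspace $V$. Then $x - y_V$ is an exact representation of $u$ that omits about half of $S$, although $\mu r = 2$ and $F_a(x) = \sqrt{a} \asymp m^{1/4}$.

\end{document}
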